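# Comparison Instead of Contraction: A Short Proof of the Finite-Expert Bound for Mean Field Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Sen's theorem that the equilibrium load of a Mixture-of-Experts router with $N$ experts and $T$ tokens lies within $O(1/\sqrt N+\sqrt{N/T})$ of its mean field counterpart. For costs determined by an expert's own load, which include both of Sen's congestion models, we prove it in three short steps using only monotonicity and the variance of a sample mean. The key observation is that the $\ell_1$ distance from any load vector to the equilibrium is at most its fixed-point residual. No Jacobian, contraction, or concentration inequality is needed. The argument gives the stronger rate $O(1/\sqrt N+1/\sqrt T)$, uniformly in the congestion strength. A supplementary argument gives the same rate for general monotone Lipschitz costs.

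## 1. Introduction

A Mixture-of-Experts (MoE) layer must send each token to experts that suit it without overloading any of them. Sen [13] models this trade-off as a mean field game and states three main results: existence and uniqueness of the equilibrium, convergence of a fixed-point solver, and a finite-expert approximation bound. The first two have classical counterparts. We regard the third, which Sen singles out as going beyond standard mean field theory, as the main theorem.

Its proof in [13] splits the error at the expected equilibrium, uses a contraction estimate to control the fixed point, and expands the reciprocal of a random partition function on a high-probability event. The contraction restricts that proof to linear congestion with $\beta\lambda<2$. The proof also treats the tokens' equilibrium policies as independent, although they share a random load.

We avoid these steps by inserting the continuum equilibrium into the finite game and asking how nearly it solves that game. This gives **(1)** a three-step proof of the approximation theorem, with a better rate and no restriction on $\beta\lambda$ (Appendix A.3, which uses no other result); **(2)** an extension to monotone costs that couple different experts, which the statement in [13] allows but its proof does not treat; and **(3)** brief proofs of the two companion theorems. Theorems 4, 5 and 7 carry the same numbers as in [13].

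## 2. The Routing Game and Its Continuum Limit

Token $t$ has scores $q_t\in\mathbb R^N$. Facing prices $b\in\mathbb R^N$, it chooses $p$ in the simplex $\Delta^N$ to minimize $\langle b-q_t,p\rangle+\beta^{-1}\sum_i p(i)\log p(i)$, where $\beta>0$. Put
$$
p_t(i|b)=\frac{e^{\beta[q_t(i)-b_i]}}{\sum_j e^{\beta[q_t(j)-b_j]}},\qquad R(b)=\frac1T\sum_{t=1}^T p_t(\cdot|b).
$$
Up to a constant the objective is $\beta^{-1}\mathrm{KL}(p\,\|\,p_t(\cdot|b))$, so $p_t(\cdot|b)$ is the unique best response.

**Definition 1 (Finite Equilibrium)** *Given a congestion cost $C$, let $F=R\circ C$. An equilibrium is a vector $\rho^{N,T}\in\Delta^N$ with $F(\rho^{N,T})=\rho^{N,T}$.*

For the continuum game, let $\mathcal D$ be a distribution of tokens, $\pi$ a distribution on a space $\mathcal U$ of expert parameters, and $q(x,u)$ a bounded score. All maps are assumed jointly measurable. A bounded price function $c$ on $\mathcal U$ induces a policy density and a load density,
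$$
k_c(x,u)=\frac{e^{\beta[q(x,u)-c(u)]}}{\int e^{\beta[q(x,v)-c(v)]}\,d\pi(v)},\qquad r_c(u)=\mathbb E_{x\sim\mathcal D}\,k_c(x,u).
$$

To compare the two games, the cost must be defined in both. Let the finite game have experts $u_1,\dots,u_N\in\mathcal U$. We consider two kinds of cost, and either may depend on $N$.

- A **local cost** is $C(\rho)_i=g(\rho_i)$, with $g:[0,\infty)\to\mathbb R$. The two models in [13] are $g(y)=\lambda y$ and $g(y)=\lambda\max(0,y-\pi_{\rm lim})$.
- A **general cost** assigns a bounded function $\Gamma(m)$ on $\mathcal U$ to each probability measure $m$ on $\mathcal U$. Then $C(\rho)_i=\Gamma(\sum_j\rho_j\delta_{u_j})(u_i)$.

**Definition 2 (Continuum Equilibrium)** *A bounded price function $c$ is an equilibrium if, $\pi$-almost everywhere, $c=g(r_c/N)$ in the local case or $c=\Gamma(r_c\pi)$ in the general case. Its load at the sampled experts is*
$$\rho^*_i=r_c(u_i)/N .$$

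The statement in [13] leaves implicit how a continuum load is compared with a vector. Definition 2 makes explicit the comparison used in its proof [13, (14)–(17)]. For linear congestion it reads
$$\rho_i^*=\mathbb E_x\big[e^{\beta[q(x,u_i)-\lambda\rho_i^*]}/Z^\infty(x)\big],$$
where $Z^\infty(x)$ is the mean of the partition function over the draw of the experts. Remark 9 covers other conventions.

## 3. Theoretical Analysis

This section collects the statements, and Appendix A proves them.

**Definition 3 (Assumptions)** *We keep the labels of [13], whose (A4) is not needed.*

- *(A1) **Bounded scores:** $|q|\le Q$.*
- *(A2) **Lipschitz cost:** $\|C(\rho)-C(\rho')\|_\infty\le L\|\rho-\rho'\|_1$ for some $L>0$.*
- *(A3) **Monotone cost:** $\langle C(\rho)-C(\rho'),\rho-\rho'\rangle\ge0$. Strictness is not required.*
- *(A5) **Sampling:** $q_t(i)=q(x_t,u_i)$, where $x_1,\dots,x_T\sim\mathcal D$ and $u_1,\dots,u_N\sim\pi$ are independent.*

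*For a local cost, we take (A2)–(A3) to mean that $g$ is $L$-Lipschitz and nondecreasing. For a general cost, they are imposed on $\Gamma$, with $\langle f,m\rangle=\int f\,dm$ and $\|m\|_1=|m|(\mathcal U)$, and $C$ inherits them. In that case $B=\sup_m\|\Gamma(m)\|_\infty$ is finite by (A2).*

**Theorem 4 (Existence and Uniqueness)** *Every cost $C:\Delta^N\to\mathbb R^N$ satisfying (A2) has an equilibrium. If (A3) also holds, it has exactly one.*

**Theorem 5 (Convergence)** *For a local cost with $g$ nondecreasing and $\lambda$-Lipschitz, $F$ is $(\beta\lambda/2)$-Lipschitz in $\ell_1$. It is therefore a contraction when $\beta\lambda<2$, and its iterates satisfy*
$$\|\rho^{(n)}-\rho^{N,T}\|_1\le(\beta\lambda/2)^n\,\|\rho^{(0)}-\rho^{N,T}\|_1 .$$

**Remark 6** *For any $\beta\lambda$, the damped update $\rho\mapsto\mu\rho+(1-\mu)F(\rho)$ with $\mu=\beta\lambda/(4+\beta\lambda)$ contracts with factor $\mu$.*

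**Theorem 7 (Finite-Expert Approximation)** *Assume (A1)–(A3) and (A5), and let $\rho^*$ come from a continuum equilibrium. For all $N,T\ge1$,*
$$
\mathbb E\|\rho^{N,T}-\rho^*\|_1\;\le\;K\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big)\;\le\;K\Big(\frac1{\sqrt N}+\sqrt{\frac NT}\Big),
$$
*where **(a)** $K=e^{2\beta Q}$ for a local cost, and **(b)** $K=(1+12\beta L)\,e^{5\beta(Q+B)}$ for a general cost.*

Part (a) already contains every case addressed by the proof in [13]. Its three steps are the three inequalities in
$$
\mathbb E\|\rho^{N,T}-\rho^*\|_1\le\mathbb E\|F(\rho^*)-\rho^*\|_1\le\sqrt{\|k_c\|_\infty}\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big)\le e^{2\beta Q}\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big).
$$
The first holds for every sample. It removes the random equilibrium from the problem before any probability is used.

The theorem takes the continuum equilibrium as given. The next result shows that the theorem is never vacuous, and plays no part in its proof.

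**Proposition 8 (Well-Posedness of the Limit)** *Under (A1)–(A3), a continuum equilibrium exists and is unique up to null sets.*

**Remark 9 (Other Conventions)**

1. *The vector $\rho^*$ has mass one only in expectation. Normalizing it at most doubles the error.*
2. *Theorem 7 implies the bound $\sqrt{N/T}+(K+K^2)/\sqrt N$. This is the form, with leading coefficient one, used in [13, Corollary 11].*
3. *One may instead fix the experts, draw the $q_t$ i.i.d., and compare with the infinite-token equilibrium $\bar\rho=\mathbb E\,p_1(\cdot|C(\bar\rho))$ of [13, Definition 1]. Every $C$ on $\Delta^N$ satisfying (A2)–(A3) then has $\mathbb E\|\rho^{N,T}-\bar\rho\|_1\le(1+\beta L)\sqrt{N/T}$.*

## 4. Related Work

**Routing equilibria.** The model and the original forms of Theorems 4, 5 and 7 are due to Sen [13]. Existence and uniqueness of logit equilibria are classical in traffic assignment [5, 7]. Mouzouni [10] proves them for MoE routing with linear congestion through a convex potential, and obtains the contraction factor from the softmax Jacobian. Nair [11] proves the sharp Lipschitz constant $1/2$ for softmax in every $\ell_p$ norm. Bagchi and Boyles [2] prove local linear convergence of damped logit iterations.

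We claim little novelty for the companion theorems. Our existence proof is Sen's. Lemma 10 is a quantitative form of the Lasry–Lions uniqueness argument [8], which Sen also uses. Our proof of Theorem 5 is a matrix-free form of the known estimate.

**Finite-sample bounds.** We know of no proof of the finite-expert bound other than the one in [13]. The closest arguments concern entropic optimal transport. Rigollet and Stromme [12] bound the dual potentials, evaluate the empirical marginals at the population potentials, and conclude by strong concavity of the dual. Andrade, Peyré and Poon [1] obtain sample complexity bounds for the unbalanced problem, also through its dual. Our Step 2 uses the marginal calculation of [12], and Step 3 is an analogue of the usual bound on potentials. The simplification lies in Step 1, which replaces both contraction and strong concavity by a comparison with constant one.

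**Other sources.** Step 1 adapts the gross-substitutes argument of demand theory [3] and is related to the Crandall–Tartar principle for order-preserving, mass-conserving maps [6]. Part (b) combines Minty's perturbation device [9] with the replace-one argument of algorithmic stability [4].

## 5. Conclusion

When each expert's price rises with its own load, the residual of the routing equation bounds the distance to equilibrium. At the continuum equilibrium, that residual is controlled by the row and column averages of one random matrix. These two facts give the finite-expert theorem at every congestion strength.

**Limitations and Future Directions.** Our constants are exponential in $\beta Q$, as are those in the proof in [13]. Part (b) takes more work than part (a), and its constant depends on the cost. All loads here are averages of routing probabilities, and the experts are independent of the batch. Top-1 routing and experts trained on the routed tokens would need further arguments.

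## Appendix A. Proofs

### A.1. Proof of Theorem 4 (Existence and Uniqueness)

**Lemma 10** *Assume (A3). Let $\rho$ be an equilibrium, let $b\in\mathbb R^N$, and put $\sigma=R(b)$. If all routing probabilities at the prices $b$ and $C(\rho)$ are at most $P$, then*
$$\|\rho-\sigma\|_2\le\beta P\,\|C(\sigma)-b\|_2 .$$

**Proof** Write $p_t=p_t(\cdot|C(\rho))$ and $p_t'=p_t(\cdot|b)$. Then $\log p_t-\log p_t'$ equals $\beta(b-C(\rho))$ plus a constant vector, and constant vectors are orthogonal to $p_t-p_t'$. Since $(y-z)^2\le P(y-z)(\log y-\log z)$ for $y,z\in(0,P]$,
$$
\|\rho-\sigma\|_2^2\le\frac1T\sum_t\|p_t-p'_t\|_2^2\le\beta P\langle b-C(\rho),\rho-\sigma\rangle\le\beta P\langle b-C(\sigma),\rho-\sigma\rangle .
$$
The last step is (A3). Cauchy–Schwarz finishes the proof. ∎

**Existence.** The map $F:\Delta^N\to\Delta^N$ is continuous, so it has a fixed point by Brouwer's theorem.

**Uniqueness.** If $\rho'$ is another equilibrium, apply Lemma 10 with $b=C(\rho')$ and $P=1$. Then $\sigma=\rho'$ and the right side vanishes. ∎

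### A.2. Proof of Theorem 5 and Remark 6

Regard $F$ as a map on $[0,\infty)^N$, and raise a single coordinate $\rho_j$ by $d$. Each $p_t(j|b)$ is a decreasing logistic function of $\beta b_j$, with slope at most $1/4$ in absolute value. So $F_j$ falls by some $w\in[0,\beta\lambda d/4]$. The other coordinates of $F$ all rise, by $w$ in total. Thus $F$ moves by $2w\le\beta\lambda d/2$ in $\ell_1$. Changing the coordinates one at a time proves Theorem 5.

Under the same change, the damped update moves by
$$|\mu d-(1-\mu)w|+(1-\mu)w=\mu d,$$
because $(1-\mu)w\le(1-\mu)\beta\lambda d/4=\mu d$. This proves Remark 6. ∎

### A.3. Proof of Theorem 7(a)

Write $\rho=\rho^{N,T}$, $k=k_c$ and $r=r_c$. Discard the null set on which $c\ne g(r/N)$. Let
$$\sigma=R\big(c(u_1),\dots,c(u_N)\big)$$
be the response of the batch to the continuum prices. Since $c(u_i)=g(\rho_i^*)$, we have $\sigma=F(\rho^*)$.

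**Step 1: The error is at most the residual.** Let $S=\{i:\rho_i>\rho_i^*\}$, and write $v(S)=\sum_{i\in S}v_i$. Passing from $\rho^*$ to $\rho$ weakly raises every price in $S$ and weakly lowers every price outside $S$. So no token's probability of choosing from $S$ increases. Averaging over tokens gives
$$\rho(S)=F(\rho)(S)\le F(\rho^*)(S)=\sigma(S).$$
Both $\rho$ and $\sigma$ have mass one, so also $\rho(S^c)\ge\sigma(S^c)$. Hence
$$
\begin{aligned}
\|\rho-\rho^*\|_1&=(\rho-\rho^*)(S)-(\rho-\rho^*)(S^c)\\
&\le(\sigma-\rho^*)(S)-(\sigma-\rho^*)(S^c)\le\|\sigma-\rho^*\|_1 .
\end{aligned}\tag{1}
$$

**Step 2: The residual is a sampling error.** At the continuum prices, the policy of token $t$ is the vector $(k(x_t,u_i)/N)_{i\le N}$ rescaled to mass one. Rescaling a positive vector of mass $z$ to mass one moves it by $|z-1|$ in $\ell_1$. By the triangle inequality,
$$
\|\sigma-\rho^*\|_1\le\frac1T\sum_t\Big|\frac1N\sum_i k(x_t,u_i)-1\Big|+\frac1N\sum_i\Big|\frac1T\sum_t k(x_t,u_i)-r(u_i)\Big| .
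$$
The function $k$ does not depend on the sample. Given $x_t$, the first inner average has $N$ i.i.d. terms of mean $1$. Given $u_i$, the second has $T$ i.i.d. terms of mean $r(u_i)$. Their mean square errors are therefore at most $\mathbb Ek^2/N$ and $\mathbb Ek^2/T$. Since $\mathbb Ek=1$, we have $\mathbb Ek^2\le\|k\|_\infty$, and so
$$
\mathbb E\|\sigma-\rho^*\|_1\le\sqrt{\|k\|_\infty}\,\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big).\tag{2}
$$

**Step 3: The density is bounded.** Suppose $c(u)>c(v)+2Q$. Then $k(x,u)\le k(x,v)$ for every $x$, so $r(u)\le r(v)$. As $g$ is nondecreasing, $c(u)\le c(v)$, a contradiction. Thus $q(x,\cdot)-c$ varies by at most $4Q$, which gives $k\le e^{4\beta Q}$. Together with (1) and (2), this proves part (a). ∎

### A.4. Proof of Theorem 7(b)

Keep the notation $\rho,k,r,\sigma$, and take the representative $c=\Gamma(m^*)$, where $m^*=r\pi$. Put $M=e^{2\beta(Q+B)}$. All prices are bounded by $B$, so the routing probabilities are at most $M/N$, and
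$$k\le M,\qquad r\ge1/M,\qquad r(u)\le Mr(v)\quad\text{for all }u,v.$$
Step 2 did not use the form of the cost, so (2) still bounds the mean of $\mathcal E=\|\sigma-\rho^*\|_1$.

**Reduction to a price error.** Let
$$s=\sum_i\rho_i^*\ge\frac1M,\qquad m=\frac1s\sum_i\rho_i^*\delta_{u_i}.$$
For a function $f$, write $f^\circ=f-\langle f,m^*\rangle$. Set
$$h=(\Gamma(m)-c)^\circ,\qquad \eta^2=\frac1N\sum_ih(u_i)^2 .$$
Apply Lemma 10 with $P=M/N$ and $b_i=C(\rho^*/s)_i-h(u_i)$. These prices differ from $c(u_i)$ by a constant, so $R(b)=\sigma$. Since $|s-1|\le\mathcal E$, we have $\|\sigma-\rho^*/s\|_1\le2\mathcal E$. By (A2), $\|C(\sigma)-b\|_2\le\sqrt N(2L\mathcal E+\eta)$. Therefore
$$
\|\rho-\rho^*\|_1\le\mathcal E+\sqrt N\,\|\rho-\sigma\|_2\le(1+2\beta LM)\,\mathcal E+\beta M\eta .\tag{3}
$$

**Testing monotonicity.** By (A2), $|h|\le4L$, so $\nu=(1+h/(4L))\,m^*$ is a probability measure. Writing $\|\cdot\|_*$ for the $L^2(m^*)$ norm, we have $\|\nu-m^*\|_1\le\|h\|_*/(4L)$. Let $\varphi=(\Gamma(m)-\Gamma(\nu))^\circ$. Using (A3) and then (A2),
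$$
\langle\varphi,m\rangle\ge\langle\varphi,\nu\rangle=\langle h,\nu-m^*\rangle-\langle\Gamma(\nu)-\Gamma(m^*),\nu-m^*\rangle\ge\frac{3\|h\|_*^2}{16L}.
$$
Multiply by $s\ge1/M$ and take expectations. By symmetry of the experts,
$$
\frac{3\,\mathbb E\|h\|_*^2}{16LM}\le\mathbb E\big[r(u_1)\varphi(u_1)\big].\tag{4}
$$

**Replacing one expert.** Replace $u_1$ by an independent copy, and mark the resulting objects with primes. The measures $m$ and $m'$ are mixtures of a common probability measure with one atom of weight at most $M/N$. So $\|m-m'\|_1\le\varepsilon:=2M/N$. The definitions and (A2) give, in turn,
$$\|h-h'\|_\infty\le2L\varepsilon,\qquad\|\nu-\nu'\|_1\le\varepsilon/2,\qquad\|\varphi-\varphi'\|_\infty\le3L\varepsilon .$$
The primed objects are independent of $u_1$, so $\mathbb E[r(u_1)\varphi'(u_1)]=\mathbb E\langle\varphi',m^*\rangle=0$. As $\mathbb E\,r(u_1)=1$, the right side of (4) is at most $3L\varepsilon$. Hence $\mathbb E\|h\|_*^2\le32L^2M^2/N$.

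Since $\pi\le Mm^*$, independence also gives $\mathbb E\,h'(u_1)^2\le M\,\mathbb E\|h\|_*^2$. It follows that
$$
\mathbb E\eta\le\big(\mathbb E\,h(u_1)^2\big)^{1/2}\le\frac{4LM}{N}+\frac{\sqrt{32}\,LM^{3/2}}{\sqrt N}\le\frac{10LM^{3/2}}{\sqrt N}.
$$
Substituting this and (2) into (3) proves the bound with $K=(1+12\beta L)M^{5/2}$. ∎

### A.5. Proof of Proposition 8

We use the standard projection argument for variational inequalities [14]. In the local case, first replace $g(y)$ by $g(\min(y,e^{4\beta Q}))$. Step 3 of A.3 applies to both functions and shows that they have the same equilibria. In either case the cost is now bounded by some $B$. Put $M=e^{2\beta(Q+B)}$.

Let $\mathcal K\subset L^2(\mathcal D\otimes\pi)$ be the nonempty closed convex set of functions with $1/M\le k\le M$ and $\int k(x,u)\,d\pi(u)=1$ almost everywhere. For $k\in\mathcal K$, let $c[k]$ be the price generated by the load density $\mathbb E_xk$, and define
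$$A(k)=\log k-\beta(q-c[k]).$$
By (A2), $A$ is Lipschitz on $\mathcal K$, say with constant $\Lambda$. By (A3),
$$\langle A(k)-A(k'),k-k'\rangle\ge\|k-k'\|^2/M.$$
So $k\mapsto\mathrm{proj}_{\mathcal K}(k-\tau A(k))$ multiplies squared distances by at most $1-2\tau/M+\tau^2\Lambda^2$, which is less than $1$ for small $\tau>0$. Its unique fixed point is the unique $k\in\mathcal K$ satisfying
$$\langle A(k),k'-k\rangle\ge0\quad\text{for all }k'\in\mathcal K.\tag{5}$$

Now $A(k)$ differs from $\log k-\log k_{c[k]}$ by a function of $x$ alone, which is orthogonal to every $k'-k$. Thus $k=k_{c[k]}$ implies (5). Conversely, testing (5) with $k'=k_{c[k]}\in\mathcal K$ forces $k=k_{c[k]}$, because the logarithm is strictly increasing. Solutions of $k=k_{c[k]}$ correspond exactly to continuum equilibria, through $c=c[k]$. ∎

### A.6. Proof of Remark 9

1. With $s=\sum_i\rho_i^*$, we have $\|\rho^*/s-\rho^*\|_1=|1-s|\le\|\rho^{N,T}-\rho^*\|_1$.

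2. If $N\ge K^2$, then $K/\sqrt T\le\sqrt{N/T}$. Otherwise $K/\sqrt T\le K\le K^2/\sqrt N$.

3. Repeat the proof of Lemma 10 in $\ell_1$, using the symmetrized Pinsker inequality $\|p-p'\|_1^2\le\langle\log p-\log p',p-p'\rangle$. This gives $\|\rho^{N,T}-\sigma\|_1\le\beta\|C(\sigma)-b\|_\infty$ for $\sigma=R(b)$. Taking $b=C(\bar\rho)$ yields
$$\|\rho^{N,T}-\bar\rho\|_1\le(1+\beta L)\|\sigma-\bar\rho\|_1.$$
Each $\sigma_i$ is an average of $T$ i.i.d. variables in $[0,1]$ with mean $\bar\rho_i$. Hence $\mathbb E\|\sigma-\bar\rho\|_1\le\sum_i\sqrt{\bar\rho_i/T}\le\sqrt{N/T}$. ∎
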